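# Decomposability of Index Coding Capacity over Shared Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two index coding subproblems are glued along a common subgraph of their directed side information graphs. The common subgraphs for which the two capacity regions always determine the capacity region of the whole are classified. For linear codes over any fixed finite field, they are exactly the complete graphs. For unrestricted codes, they are exactly the graphs with at most one node. In particular, two problems glued along a single two-way edge are constructed whose corresponding subproblems have identical confusion graphs, but whose capacity regions differ. Time division is nevertheless shown to achieve at least half of the capacity region when any number of subproblems are glued one after another along cliques.

## I. Introduction

A sender holds messages $x_j\in\{0,1\}^{t_j}$, $j\in V=[1:n]$, and broadcasts to $n$ receivers. Receiver $j$ wants $x_j$ and already has $x(A_j)=(x_i: i\in A_j)$, where $A_j\subseteq V\setminus\{j\}$. This *index coding problem* is identified with the directed graph $G$ that has an edge $i\to j$ whenever $i\in A_j$.

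A $(\mathbf t,r)$ index code maps the messages to $r$ bits from which every receiver recovers its message without error. The *capacity region* $\mathscr C(G)$ is the closure of the set of tuples $\mathbf 0\le\mathbf R\le \mathbf t/r$ for which such a code exists. For a finite field $\mathbb F$, the *linear capacity region* $\mathscr C^{\mathbb F}(G)$ is defined in the same way, with $x_j\in\mathbb F^{t_j}$ and a linear encoder into $\mathbb F^r$. Both regions are convex. The regions of an induced subgraph are obtained by setting all other rates to zero.

The problem goes back to Birk and Kol [1], and one way to approach it is to break an instance into smaller ones. Tahmasbi, Shahrasbi, and Gohari [2] and Arbabjolfaei and Kim [3] partitioned the messages into two subproblems. Their results express the capacity region through those of the subproblems when the interaction is absent, one-way, or complete. This was extended in [4] to generalized lexicographic products. In all these results the subproblems are disjoint. We ask how much two subproblems can *overlap* before their capacity regions cease to determine the capacity region of the whole.

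To be precise, let $V=V_1\cup V_2$, $S=V_1\cap V_2$, and $U_i=V_i\setminus S$. Let $G_0,G_1,G_2$ be the subgraphs induced on $S,V_1,V_2$. If there is no edge between $U_1$ and $U_2$, we say that $G$ is *glued from $G_1$ and $G_2$ along $G_0$*. Write $\mathscr C,\mathscr C_1,\mathscr C_2$ for the capacity regions of $G,G_1,G_2$, the last two padded with zeros. By splitting each shared message between the subproblems, time division achieves
$$\mathscr C_1\oplus\mathscr C_2=\bigcup_{\alpha\in[0,1]}\{\alpha\mathbf R_1+(1-\alpha)\mathbf R_2:\ \mathbf R_1\in\mathscr C_1,\ \mathbf R_2\in\mathscr C_2\}.$$
A graph is *complete*, or a *clique*, if all its nodes know each other. We prove the following.

1. If $G_0$ is complete, then time division is optimal for linear codes. For any other $G_0$, no functional of the two linear capacity regions gives the linear capacity region of every problem glued along $G_0$.
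2. If $G_0$ has at most one node, then time division is optimal for unrestricted codes. For any other $G_0$, *including every clique with two or more nodes*, no functional of $\mathscr C_1$ and $\mathscr C_2$ gives $\mathscr C$ for every problem glued along $G_0$.
3. If any number of subproblems are glued successively along cliques, then time division among them achieves $\frac12\mathscr C$.

The main result is the negative half of the second statement. There are good reasons to expect the opposite. Chvátal [5] showed that when two graphs are glued along a clique, the inequalities of their stable set polytopes together describe the stable set polytope of the union. The first statement is the analogue of this theorem for linear index codes. The analogue for unrestricted codes fails already for one edge, and it cannot be repaired by any operation on the confusion graphs of the two subproblems. Our example is directed and has about $3.4\times10^7$ messages. We do not settle whether an undirected example exists, or whether the constant $\frac12$ is the best possible.

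The closest earlier results on overlapping subproblems concern scalar linear codes. Berliner and Langberg [6] gave a cut vertex formula for the minrank of an undirected graph and solved outerplanar graphs; see also Dau and Chee [7]. Perles and Weinstein [8] compute minrank across general separators by keeping track of linear relations on the separator. Theorem 1 below shows that for a clique of any size only code lengths need to be kept, even for vector linear codes on directed graphs.

It is well known that nonlinear codes can outperform linear ones [9]–[11]. Theorem 2 is of a different kind, since there the subproblems may themselves use arbitrary codes. Its proof borrows three ideas. Entropy inequalities were turned into coding problems by Chan and Grant [12] and by Blasiak, Kleinberg, and Lubetzky [10]. Maleki, Cadambe, and Jafar [11] simulated a message wanted by several receivers with a group of unicast messages. The inequality we use is modeled on the linear rank inequalities of Dougherty, Freiling, and Zeger [13, Eqs. (25) and (32)].

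All logarithms are binary, and all random variables take finitely many values.

## II. Mathematical Preliminaries

### A. Confusion Graphs

Message tuples $x^n$ and $z^n$ are *confusable* if $x_j\ne z_j$ and $x(A_j)=z(A_j)$ for some $j$. The *confusion graph* $\Gamma_{\mathbf t}(G)$ joins all confusable pairs [14], [3]. An encoder admits decoders iff it separates every confusable pair. Translations are automorphisms of $\Gamma_{\mathbf t}(G)$, so the graph is vertex transitive. Its fractional chromatic number $\chi_f$ is therefore the number of vertices divided by the size of a largest independent set [15, Prop. 3.1.1].

**Lemma 1** (Arbabjolfaei and Kim [3, Th. 1]). *$\mathscr C(G)$ is the closure of the set of rate tuples such that $R_j\le t_j/\log\chi_f(\Gamma_{\mathbf t}(G))$, $j\in V$, for some $\mathbf t$.*

**Lemma 2** (Arbabjolfaei and Kim [3, Prop. 4 and its proof]). *If $i\in A_j$ and $A_i\subseteq A_j$, then deleting $i$ from $A_j$ changes no confusion graph.*

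The reason is that receiver $j$ can decode $x_i$ by itself. This holds over any alphabet, so the deletion preserves both $\mathscr C$ and $\mathscr C^{\mathbb F}$.

### B. Weights and Slack

A weight tuple $\lambda\in[0,1]^V$ is *valid* for $G$ if $\sum_j\lambda_jR_j\le1$ for all $\mathbf R\in\mathscr C(G)$. It is valid for an induced subgraph if its restriction is.

The regions $\mathscr C$ and $\mathscr C_1\oplus\mathscr C_2$ are compact, convex, and closed downward, and they contain the unit vectors. Each is thus cut out of the nonnegative orthant by inequalities of this form. Consequently, time division is optimal iff every $\lambda$ that is valid for both $G_1$ and $G_2$ is valid for $G$. A valid $\lambda$ has total weight at most 1 on any clique, since broadcasting the sum of its messages gives each of them rate 1.

For jointly distributed random variables $(X_j: j\in V)$, define the *slack*
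$$s_G(\lambda)=\sum_{j\in V}\big[(1-\lambda_j)H(X_j)+\lambda_jH(X_j|X(A_j))\big]-H(X(V)).$$
We write $s_G(\lambda|W)$ when every entropy is also conditioned on $W$, and omit $\lambda$ when it is clear.

Suppose that $G_0$ is complete. Then
$$s_G=s_{G_1}+s_{G_2}-s_{G_0}+I(X(U_1);X(U_2)|X(S))+\sum_{j\in S}\lambda_j\Delta_j,\tag{1}$$
where
$$\Delta_j=I\big(X(A_j\cap U_1);X(A_j\cap U_2)\,\big|\,X(S\setminus\{j\})\big)-I\big(X(A_j\cap U_1);X(A_j\cap U_2)\,\big|\,X(S)\big).$$
Indeed, the terms of the nodes outside $S$ cancel, the joint entropies give the mutual information in (1), and the nodes in $S$ are handled by the identity
$$H(X|T,P,Q)-H(X|T,P)-H(X|T,Q)+H(X|T)=I(P;Q|T)-I(P;Q|T,X).\tag{2}$$
Since $\Delta_j\ge-I(X(U_1);X(U_2)|X(S))$, it follows that
$$s_G\ge s_{G_1}+s_{G_2}-s_{G_0}\qquad\text{if }\sum_{j\in S}\lambda_j\le1.\tag{3}$$

## III. Main Results

### A. Capacity Region via Entropy Inequalities

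We begin with a dual variant of the random coding characterization in [4, Th. 2]. One direction is the familiar passage from an index code to a storage code [16], [17].

**Proposition 1.** *A tuple $\lambda\in[0,1]^V$ is valid for $G$ iff $s_G(\lambda)\ge0$ for all random variables $(X_j:j\in V)$.*

*Proof.* *Sufficiency.* Given a $(\mathbf t,r)$ code, let $X(V)$ be uniform on a largest set of message tuples that are mapped to the same index. Then
$$H(X_j)\le t_j,\qquad H(X_j|X(A_j))=0,\qquad H(X(V))\ge\sum_jt_j-r.\tag{4}$$
Hence $0\le s_G(\lambda)\le r-\sum_j\lambda_jt_j$.

*Necessity.* Let $w_j=I(X_j;X(A_j))$ and $\theta=\sum_jH(X_j)-H(X(V))$, so that $s_G(\lambda)=\theta-\sum_j\lambda_jw_j$. Fix $\delta>0$ and set $\epsilon=\delta/(n+3)$. For a block length $m$, let $t_j=\max\{0,\lfloor m(w_j-\delta)\rfloor\}$. For each $j$ and each $x_j\in\{0,1\}^{t_j}$, independently draw a codeword $c_j(x_j)$ consisting of $m$ i.i.d. copies of $X_j$.

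Call a family of sequences, indexed by a set of nodes, *typical* if its restriction to every subset $J$ has probability within a factor $2^{m\epsilon}$ of $2^{-mH(X(J))}$ under the i.i.d. law of $X(J)$. Call a message tuple $x^n$ *good* if

- its $n$ codewords form a typical family, and
- for no $j$ and $z_j\ne x_j$ does $c_j(z_j)$ form a typical family with $(c_i(x_i):i\in A_j)$.

No two good tuples are confusable. For large $m$, the first condition holds with probability at least $\frac12 2^{-m(\theta+(n+1)\epsilon)}$. Given the first, the second fails with probability at most
$$\sum_j(2^{t_j}-1)2^{-m(w_j-3\epsilon)}\le n2^{-m(\delta-3\epsilon)},$$
which tends to zero. Thus, for large $m$, some choice of codewords makes at least a fraction $2^{-m(\theta+\delta)}$ of all tuples good, and so $\log\chi_f(\Gamma_{\mathbf t}(G))\le m(\theta+\delta)$.

Lemma 1 and the validity of $\lambda$ now give $\sum_j\lambda_jt_j\le m(\theta+\delta)$. Letting $m\to\infty$ and then $\delta\to0$ yields $s_G(\lambda)\ge0$. ∎

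By averaging over the values of $W$, a valid $\lambda$ also satisfies $s_G(\lambda|W)\ge0$ for every random variable $W$. The positive results for unrestricted codes follow quickly.

**Proposition 2.** *(a) If $|S|\le1$, then $\mathscr C=\mathscr C_1\oplus\mathscr C_2$.*

*(b) Suppose that $G$ is built from $G^{(1)},\dots,G^{(m)}$ by gluing each one to the union of its predecessors along a clique. Then*
$$\tfrac12\mathscr C(G)\subseteq\mathscr C(G^{(1)})\oplus\cdots\oplus\mathscr C(G^{(m)})\subseteq\mathscr C(G).$$

*Proof.* (a) Here $s_{G_0}=0$, so the claim follows from (3) and Proposition 1.

(b) Let $\lambda$ be valid for every piece. We show by induction on $m$ that $\lambda/2$ is valid for $G$. Let $G_2$ be the last piece and $G_1$ the union of the others. By (3) and the induction hypothesis, it suffices to prove $d(\lambda/2)\ge0$, where
$$\begin{aligned}d(\nu)=s_{G_2}(\nu)-s_{G_0}(\nu)={}&\sum_{j\in U_2}\big[(1-\nu_j)H(X_j)+\nu_jH(X_j|X(A_j))\big]-H(X(U_2)|X(S))\\&-\sum_{j\in S}\nu_jI\big(X_j;X(A_j\cap U_2)\,\big|\,X(S\setminus\{j\})\big).\end{aligned}$$
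If $\nu$ equals $\lambda$ on $U_2$ and vanishes on $S$, then $d(\nu)\ge s_{G_2}(\lambda|X(S))\ge0$. If $\nu$ equals $\lambda$ on $S$ and vanishes on $U_2$, then
$$d(\nu)\ge\Big(1-\sum_{j\in S}\lambda_j\Big)I(X(U_2);X(S))\ge0.$$
The function $d$ is affine, and on $V_2$ the tuple $\lambda/2$ is the average of these two choices. ∎

### B. Linear Capacity Region via Clique Separators

Fix a finite field $\mathbb F$, and let $\ell_G(\mathbf t)$ be the smallest length of a linear index code for $G$ with message lengths $\mathbf t$.

**Theorem 1.** *If $G_0$ is complete, then*
$$\ell_G(\mathbf t)=\min_{\mathbf t'+\mathbf t''=\mathbf t}\big[\ell_{G_1}(\mathbf t')+\ell_{G_2}(\mathbf t'')\big],$$
*where $\mathbf t'$ and $\mathbf t''$ are nonnegative integer tuples supported on $V_1$ and $V_2$, respectively. Consequently, $\mathscr C^{\mathbb F}=\mathscr C_1^{\mathbb F}\oplus\mathscr C_2^{\mathbb F}$.*

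Thus a linear code loses nothing by assigning each shared symbol to one subproblem, even at finite length. For $\mathbf t=(1,\dots,1)$ the optimal length is the minrank [18], and the theorem reads
$$\operatorname{minrk}(G)=\min_{S'\subseteq S}\big[\operatorname{minrk}(G|_{U_1\cup S'})+\operatorname{minrk}(G|_{U_2\cup(S\setminus S')})\big].$$

*Proof.* Concatenating two codes shows that the left side is at most the right side.

For the reverse inequality, note that a subspace $K$ of message tuples is the kernel of a linear index code iff
$$x\in K\ \text{ and }\ x(A_j)=0\quad\Longrightarrow\quad x_j=0\tag{5}$$
for every $j$. Take such a $K$ of codimension $r=\ell_G(\mathbf t)$. Let $K_0,K_1,K_2$ be its projections to $S,V_1,V_2$, and let $r_0,r_1,r_2$ be their codimensions. The space
$$\hat K=\{x:\ x(V_1)\in K_1,\ x(V_2)\in K_2\}$$
contains $K$ and has codimension $r_1+r_2-r_0$. Put $e=\dim\hat K-\dim K=r-(r_1+r_2-r_0)$.

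For $j\in S$ and $i=1,2$, define
$$P_j=\{x_j:\ x\in K_0,\ x(S\setminus\{j\})=0\},\qquad Q_{ij}=\{x_j:\ x\in K_i,\ x(A_j\cap V_i)=0\}.$$
Then $\dim P_j\ge t_j-r_0$ and $\prod_{j\in S}P_j\subseteq K_0$. Since $G_0$ is complete, $Q_{ij}\subseteq P_j$.

An element of $Q_{1j}\cap Q_{2j}$ comes from a vector in $K_1$ and a vector in $K_2$ that agree on $S$. It therefore lies in the image of the map $x\mapsto x_j$ on $\{x\in\hat K:x(A_j)=0\}$. By (5), this map vanishes on the vectors that lie in $K$, which form a subspace of codimension at most $e$. Hence $\dim(Q_{1j}\cap Q_{2j})\le e$. Choosing a complement $W_{ij}$ of $Q_{ij}$ in $P_j$, we obtain
$$\dim W_{1j}+\dim W_{2j}\ge\dim P_j-e\ge t_j-r_0-e.\tag{6}$$

Now consider $G_i$ with each shared message $j$ restricted to $W_{ij}$, and let
$$K_i'=\{x\in K_i:\ x_j\in W_{ij}\text{ for all }j\in S\}.$$
This space satisfies (5) for $G_i$: at $j\in U_i$ because $A_j\subseteq V_i$, and at $j\in S$ because $Q_{ij}\cap W_{ij}=\{0\}$. It projects onto $\prod_{j\in S}W_{ij}$, with the same kernel as the projection $K_i\to K_0$. Its codimension in the restricted message space is therefore $r_i-r_0$.

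By (6), each shared message can be split into three pieces of lengths at most $\dim W_{1j}$, $\dim W_{2j}$, and $r_0+e$. Send the first pieces and $x(U_1)$ by the code with kernel $K_1'$, and the second pieces and $x(U_2)$ by the code with kernel $K_2'$. Send the sum of the third pieces, padded with zeros, and count it as part of the code for $G_1$. The total length is at most $(r_1-r_0)+(r_2-r_0)+(r_0+e)=r$. ∎

### C. Capacity Region Across a Single Edge

Theorem 1 has no counterpart for unrestricted codes, even for a clique with two nodes.

**Theorem 2.** *Let $G_0$ be the complete graph on $\{1,2\}$. There exist problems $G$, glued from $G_1$ and $G_2$ along $G_0$, and $G'$, glued from $G_1'$ and the same $G_2$ along $G_0$, such that*
$$\Gamma_{\mathbf t}(G_1)=\Gamma_{\mathbf t}(G_1')\ \text{ for all }\mathbf t,\qquad\text{but}\qquad\mathscr C(G')\subsetneq\mathscr C(G).$$
*In particular, time division is strictly suboptimal for $G$. Moreover, $\mathscr C^{\mathbb F}(G)=\mathscr C^{\mathbb F}(G')$ for every finite field $\mathbb F$.*

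The proof exploits the negative term $-s_{G_0}$ in (1), which is the cost of correlating the two shared variables. We design the subproblems so that each benefits from such a correlation, and then find one correlation that serves both.

*Proof.* We construct a tuple $\lambda$ that is valid for $G'$ but not for $G$. Fix $k=2^{11}$.

*Step 1 (two entropy identities).* Consider symbols $X,Y,L,C_1,\dots,C_k,D_1,\dots,D_k$. Write $D=(D_1,\dots,D_k)$ and $Z=(L,C_1,\dots,C_k,D)$. Define
$$\begin{aligned}\Phi={}&\frac1k\sum_{i=1}^k\Big[H(L,C_i|X)+H(C_i|Y,L)+H(Z|X,Y,L,C_i)\\&\qquad\qquad+H(D_i|L,C_i)+H(L,D_i|X)+H(Z|X,L,C_i,D_i)\Big]\\&+\frac1k\Big[H(L)+H(Z|X,Y,L,D)\Big]+\frac{k-1}k\Big[H(D|Y)+H(Z|X,Y,D)\Big]\end{aligned}\tag{7}$$
and
$$\Lambda=2H(X)+H(X|Y,D)+2H(Y)+H(Y|X,Z)+\Phi-3H(X,Y,Z).$$
Let $\Phi'$ and $\Lambda'$ be obtained by deleting both occurrences of $X$ from the last line of (7). We claim that, for all random variables,
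$$\Lambda=\Lambda_0+\frac1kI(X;L|Y,D),\qquad\Lambda'=\Lambda_0+I(X;Z|Y,D),\tag{8}$$
where
$$\begin{aligned}\Lambda_0={}&\frac1k\sum_{i=1}^k\big[I(X;Y|L,C_i)+I(X;C_i|L,D_i)\big]+\frac{k+1}kI(Y;L)\\&+\frac1k\Big[\sum_{i=1}^kH(D_i|L)-H(D|Y,L)\Big].\end{aligned}\tag{9}$$

To see this, put $h=H(X,Y,Z)$. The $i$-th bracket of the sum in (7) equals
$$I(X;Y|L,C_i)+I(X;C_i|L,D_i)+H(D_i|L)-H(Y|L)-2H(X)+H(X,Z)+h.$$
The last line of (7) equals
$$h-H(Y)-H(X|Y,D)+\frac1k\big[I(Y;L)+I(X;L|Y,D)-H(D|Y,L)\big].$$
Substitution gives the first identity in (8). The second follows by the chain rule from
$$\Lambda'-\Lambda=\frac1kI(X;Z|Y,L,D)+\frac{k-1}kI(X;Z|Y,D).$$
The last bracket in (9) is nonnegative, so $\Lambda\ge0$ and $\Lambda'\ge0$.

*Step 2 (the graphs).* Expand $\Phi/3$ by the chain rule into terms $c\,H(W|T)$, where $W$ is a single symbol of $Z$ and $T$ is a set of symbols not containing $W$. Symbols of $Z$ that already appear in the condition are dropped from the expansion. The total coefficient of each symbol in $\Phi$ is as follows.

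| Symbol $W$ | From the sum over $i$ | From the last line |
|---|---|---|
| $L$ | $2$ | $1$ |
| each $C_i$ | $2$ | $1$ |
| each $D_i$ | $2+1/k$ | $1-1/k$ |

Thus, for each $W$, the coefficients $c$ add up to 1.

For each term $c\,H(W|T)$, create a node $j$ with weight $\lambda_j=c$, and put $T_j=T$. The nodes that belong to the same $W$ form the *block* of $W$. The blocks of $X$ and $Y$ are the single nodes 1 and 2, with $\lambda_1=\lambda_2=1/3$. The side information in $G_1$ is as follows.

- Node 1 knows node 2 and the blocks of $D_1,\dots,D_k$.
- Node 2 knows every other node.
- Any other node $j$ knows the rest of its own block and the blocks of all symbols in $T_j$.

Build $G_1'$ from $\Phi'$ in the same way. It differs from $G_1$ only in that the nodes arising from $H(Z|X,Y,L,D)$ and $H(Z|X,Y,D)$ no longer know node 1. These nodes know everything that node 1 knows in $G_1$. By Lemma 2, $G_1$ and $G_1'$ have the same confusion graphs and the same linear capacity regions.

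Let $G_2$ be a copy of $G_1$, with the same weights, in which nodes 1 and 2 exchange roles and all other nodes are new. Its symbols other than $X$ and $Y$ carry tildes. This defines $G$, $G'$, and $\lambda$. In both glued problems, node 1 knows the blocks of $(Y,D,\tilde Z)$ and node 2 knows the blocks of $(X,Z,\tilde D)$. Since $G'$ is a subgraph of $G$, we have $\mathscr C(G')\subseteq\mathscr C(G)$. Theorem 1 gives $\mathscr C^{\mathbb F}(G)=\mathscr C^{\mathbb F}(G')$.

*Step 3 ($\lambda$ is valid for the subproblems).* Place arbitrary random variables on the nodes, and read each symbol as the tuple of variables on its block. Let $B$ be the block of a symbol $W$ of $Z$. Since its weights add up to 1,
$$\sum_{j\in B}(1-\lambda_j)H(X_j)=\sum_{j\in B}\lambda_j\sum_{i\in B\setminus\{j\}}H(X_i)\ge\sum_{j\in B}\lambda_jH(X(B\setminus\{j\})).$$
The nodes of $B$ therefore contribute to the slack at least
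$$\sum_{j\in B}\lambda_j\big[H(X(B\setminus\{j\}))+H(X_j|X(B\setminus\{j\}),T_j)\big]\ge\sum_{j\in B}\lambda_jH(W|T_j).$$
Summing over the blocks gives
$$3s_{G_1}\ge\Lambda\ge0,\qquad3s_{G_1'}\ge\Lambda'\ge0.\tag{10}$$
By Proposition 1, $\lambda$ is valid for $G_1$, $G_1'$, and $G_2$.

*Step 4 ($\lambda$ is valid for $G'$).* Keep the notation of Step 3. Fix $i$, and let $W=(L,C_i)$ and $\iota=I(Z;\tilde Z|X,Y,W)$. Note that $W$ is part of $Z$.

Consider the difference $s_{G'}-s_{G_1'}-s_{G_2}(\lambda|W)$. The terms of the nodes in $U_1$ cancel. The terms of the nodes in $U_2$ leave a nonnegative amount, since conditioning does not increase entropy. Hence
$$\begin{aligned}3\big[s_{G'}-s_{G_1'}-s_{G_2}(\lambda|W)\big]\ge{}&\big[H(X|Y,D,\tilde Z)-H(X|Y,D)-H(X|Y,\tilde Z,W)\big]\\&+\big[H(Y|X,Z,\tilde D)-H(Y|X,Z)-H(Y|X,\tilde D,W)\big]\\&-2H(X|W)-2H(Y|W)+3H(X,Y|W)+3\iota.\end{aligned}$$

In the first bracket, use $H(X|Y,D,\tilde Z)\ge H(X|Y,Z,\tilde Z)$ and $H(X|Y,D)=H(X|Y,Z)+I(X;Z|Y,D)$. Then (2), with $T=(Y,W)$, $P=Z$, and $Q=\tilde Z$, bounds this bracket below by
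$$-H(X|Y,W)-\iota-I(X;Z|Y,D).$$
Similarly, (2) bounds the second bracket below by $-H(Y|X,W)-\iota$. Since $s_{G_2}(\lambda|W)\ge0$ and $\iota\ge0$, we obtain from (10) that
$$3s_{G'}\ge\Lambda'-I(X;Y|L,C_i)-I(X;Z|Y,D).$$
By (8) and (9), the average of the right side over $i$ is nonnegative. Thus $\lambda$ is valid for $G'$.

*Step 5 (one correlation for both subproblems).* We now specify a distribution for the symbols. Let $N=2k^2=2^{23}$ and
$$X=(a,L),\qquad Y=(b,\tilde L),\qquad a,b\in\{\pm1\}^N,\quad L,\tilde L\in[1:N].$$
Their joint pmf is proportional to $1+\sigma/5$, where $\sigma=a_{\tilde L}\,b_L$. Both $X$ and $Y$ are uniform, $L$ is independent of $Y$, and $\sigma=1$ with probability $3/5$. Therefore
$$I(Y;L)=0,\qquad I(X;Y)=\tfrac35\log\tfrac65+\tfrac25\log\tfrac45>0.029.\tag{11}$$

Draw $2k$ distinct positions $J_1,J_1',\dots,J_k,J_k'$ uniformly from $[1:N]\setminus\{\tilde L\}$. With fresh randomness, draw sign pairs $(\rho_i,\tau_i)$, $i\in[1:k]$, conditionally i.i.d. given $\sigma$, according to the joint pmf
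$$p(\sigma,\rho,\tau)=\frac18\Big(1+\frac{\sigma-\rho+3\tau}5\Big).$$
This function is nonnegative and has the correct marginal for $\sigma$. Define the signed position $D_i$ and the *unordered* set $C_i$ by
$$D_i=(J_i,\tau_ia_{J_i}),\qquad C_i=\big\{(\tilde L,\sigma a_{\tilde L}),\ (J_i',\rho_ia_{J_i'}),\ (J_i,\tau_ia_{J_i})\big\}.$$
Define $\tilde C_i$ and $\tilde D_i$ in the same way, with $(a,\tilde L)$ replaced by $(b,L)$ and with fresh randomness. Then $Z$ and $\tilde Z$ are conditionally independent given $(X,Y)$. The whole distribution is symmetric under exchanging the two sides.

We first show that
$$I(X;Y|L,C_i)=I(X;C_i|L,D_i)=0.\tag{12}$$
Given $X=(a,L)$, the three elements of $C_i$, in the order listed, take values $(p_1,z_1),(p_2,z_2),(p_3,z_3)$ at distinct positions with probability
$$\kappa\Big(1+\frac{z_1a_{p_1}-z_2a_{p_2}+3z_3a_{p_3}}5\Big),\tag{13}$$
where $\kappa$ is a constant. The entries $b_p$, $p\ne L$, are uniform signs independent of all this.

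Since $\sigma a_{\tilde L}=b_L$, observing $(Y,C_i)$ given $L$ reveals these irrelevant signs, the set $C_i$, and which of its elements is first. Summing (13) over the two orders of the other elements gives the likelihood
$$2\kappa\Big(1+\frac{z_1a_{p_1}+z_2a_{p_2}+z_3a_{p_3}}5\Big),$$
which depends only on $a$ and $C_i$. Similarly, observing $(C_i,D_i)$ reveals $C_i$ and which of its elements is third. Summing (13) over the two remaining orders gives $2\kappa(1+3z_3a_{p_3}/5)$, which depends only on $a$ and $D_i$. This proves (12).

Next, $\tilde Z$ is generated from $(Y,L,\sigma)$ and fresh randomness. Given $(Y,L,\sigma,\tilde Z)$, the entries $a_p$, $p\ne\tilde L$, are thus independent uniform signs, and they are independent of all $J_i$ and $\tau_i$. Hence $D$ is conditionally uniform on the $\prod_{i=1}^k2(N-i)$ sequences of signed distinct positions that avoid $\tilde L$. This law depends only on $Y$. Together with symmetry, it follows that
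$$I(D;\tilde Z|Y)=I(Z;\tilde D|X)=0.\tag{14}$$
Since $H(D_i|L)\le\log 2N$, it also follows that
$$\sum_{i=1}^kH(D_i|L)-H(D|Y,L)\le k\log\frac N{N-k}\le\frac{k^2\log e}{N-k}\le1.$$
Finally, $I(X;L|Y,D)\le\log N=23$. Substituting these bounds, (11), and (12) into (8) and (9) gives
$$\Lambda\le24/k.\tag{15}$$

*Step 6 ($\lambda$ is not valid for $G$).* It remains to place random variables on the nodes. Set $X_1=X$ and $X_2=Y$. Embed the alphabet of every other symbol in $\mathbb Z_q$ for a large $q$. On the block of a symbol $W$, place uniformly random elements of $\mathbb Z_q$ subject to their sum being $W$, using independent randomness for different blocks.

In a block of size $m$, any $m-1$ of the variables are uniform and independent of the symbols and of all other blocks. Here $m\ge3$, since every weight is at most $1/3$. Therefore $H(X_j)=\log q$ and $H(X_j|X(A_j))=H(W|T_j)$ for each node $j$ of the block. The unconditional terms of the block add up to $(m-1)\log q$, which is exactly what the block adds to the joint entropy. Thus $3s_{G_1}$ equals the value of $\Lambda$ in Step 5. By symmetry, so does $3s_{G_2}$.

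The added independent randomness does not affect the mutual informations in (1). They all vanish, by (14) and the conditional independence of $Z$ and $\tilde Z$. Also $3s_{G_0}=I(X;Y)$. Hence, by (11) and (15),
$$3s_G=2\Lambda-I(X;Y)<\frac{48}{2048}-0.029<0.$$
By Proposition 1, $\lambda$ is not valid for $G$. Since it is valid for $G'$, $G_1$, and $G_2$, the proof is complete. ∎

### D. Classification via Degraded Side Information Sets

We say that *the subproblems determine the capacity region along $G_0$* if any two problems glued along $G_0$ with the same $V_1,V_2,\mathscr C_1,\mathscr C_2$ have the same $\mathscr C$.

**Theorem 3.** *For a directed graph $G_0$, the following are equivalent.*

1. *$\mathscr C=\mathscr C_1\oplus\mathscr C_2$ for every problem glued along $G_0$.*
2. *The subproblems determine the capacity region along $G_0$.*
3. *$G_0$ has at most one node.*

*For linear capacity regions over any fixed finite field, the same equivalence holds with the third condition replaced by "$G_0$ is complete."*

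Hence, whenever some formula in the two regions works for all problems glued along $G_0$, that formula is time division.

*Proof.* The third condition implies the first by Proposition 2(a) and, in the linear case, by Theorem 1. The first clearly implies the second. We show that the second fails whenever the third does.

First let $S=\{1,2\}$. If $G_0$ is complete, Theorem 2 applies. The two other cases have small examples that work for both linear and unrestricted codes.

*No edge.* Let $U_1=\{3\}$, $U_2=\{4\}$, and
$$A_1=\{4\},\quad A_2=\{3\},\quad A_3=\{1\},\quad A_4=\{2\}.$$
The code $(x_1+x_3,\ x_3+x_2,\ x_2+x_4)$ achieves sum rate $4/3$ over any field. Obtain $G'$ by deleting 1 from $A_3$. Node 1 knows nothing in $G_1$, so Lemma 2 shows that the regions of the subproblems are unchanged. But $G'$ is acyclic, so its sum rate is at most 1 by Proposition 1 and the chain rule.

*One edge, say $1\to2$.* Let $U_1=\{4,5\}$, $U_2=\{3\}$, and
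$$A_1=\{3,4,5\},\quad A_2=\{1,3\},\quad A_3=\{1,2\},\quad A_4=\{2,5\},\quad A_5=\{1,2,4\}.$$
The code $(x_1+x_2+x_3,\ x_2+x_4+x_5)$ achieves sum rate $5/2$ over any field. Obtain $G'$ by deleting 2 from $A_5$. Node 2 knows only node 1 in $G_1$, so Lemma 2 applies again. For any code for $G'$, the random variables in (4) satisfy
$$\begin{aligned}\sum_jt_j&\ge H(X_2,X_5)+H(X_1,X_4)+H(X_3)\\&=H(X_2,X_4,X_5)+H(X_1,X_4,X_5)+H(X_3)\\&\ge H(X_1,X_2,X_4,X_5)+H(X_3,X_4,X_5)\\&=2H(X(V))\ge2\Big(\sum_jt_j-r\Big).\end{aligned}$$
Thus the sum rate of $G'$ is at most 2.

Now let $G_0$ be any graph with at least two nodes. Choose two of them and label them 1 and 2 to match one of the three examples. In the linear case, choose a pair that does not form a clique. Add the remaining nodes and edges of $G_0$ to both $G$ and $G'$, and let every node of $U_1$ know all the added nodes.

In each example, $G'$ arises from $G$ by deleting edges $i\to j$ with $i\in\{1,2\}$, $j\in U_1$, and $A_i\cap V_1\subseteq A_j$. This inclusion survives the enlargement, so by Lemma 2 the corresponding subproblems still have equal regions. The regions of the two enlarged problems differ, because they already differ when the added messages have rate zero. ∎
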